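\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{pro}[theo]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\err}{L^{0-1}_{\cD}}

\title{A Short Proof of the Generalization Bound\\ for Recurrent Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Shen, Hu and Cao bounded the test error of an over-parameterized ReLU recurrent neural network (RNN) trained by SGD on additive and $N$-variables concept classes. We give a short, self-contained proof of their bound.
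\begin{enumerate}[(1)]
\item SGD sees the initial recurrent matrix only through a few matrix--vector products. With this observation, one forward and one backward induction control the whole training run. No perturbation theory for deep networks is needed.
\item The bound improves. The factor $L^{3.5}$ in the complexity becomes $L^{1.5}$, where $L$ is the input length, and the factors exponential in the number of variables or their distance disappear.
\item The printed theorem needs two corrections, both implicit in its original proof: the output weights must have unit variance, and the norm of each token must not vary between samples. We prove that the theorem is false without either one.
\end{enumerate}
\end{abstract}

\section{Introduction}
An Elman RNN reads tokens $x=(X_1,\dots,X_L)$ through the recursion $h_l=\phi(Wh_{l-1}+AX_l)$, where $\phi(z)=\max(z,0)$. Since one random matrix $W$ acts $L$ times, the steps are dependent, and naive estimates lose a factor exponential in $L$. Three results avoid this loss.
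\begin{itemize}
\item \emph{An RNN of polynomial width can fit its training data \cite{ALS}.}
\item \emph{It learns sums of functions of single tokens, if the inputs are scaled down according to the target \cite{AL}.}
\item \emph{With a scaling that does not depend on the target, it learns such sums and also functions of $N$ tokens \cite[Theorem 2]{WSHC}.}
\end{itemize}
The third result is our subject. The only proof we know is the original one, which has two long parts.
\begin{itemize}
\item The network is linearized uniformly on a ball around its initialization. This imports the bounds of \cite{ALS} on products of dependent random matrices and their stability under adversarial perturbations.
\item The neural tangent kernel (NTK) is computed at initialization and bounded from below. This uses re-randomization, a splitting of coordinates into chunks, and the asymptotics of a nonlinear recursion.
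\end{itemize}
We ask whether either part is needed.

\paragraph{Our Result.} Both can be replaced by short direct arguments.
\begin{theo}[Informal]
Let the tokens have fixed norms, and let the labels be given with margin by a function $F^*$ in either concept class of \cite{WSHC}. Then $n$ steps of SGD on an RNN of polynomial width give average test error $\widetilde\cO(\sC_\circ^2/n)$, where $\sC_\circ$ is at most the complexity that \cite{WSHC} assigns to $F^*$.
\end{theo}

\paragraph{Contribution.}
\begin{itemize}
\item \emph{We compute the kernel directly along the SGD trajectory.} On the vectors that SGD meets, the initial matrix acts as a sum of two low-rank matrices. The interference between them is multiplied by only $1+o(1/L)$ at each time step.
\item \emph{We show that the last time step alone can express the targets.} At the initialization of \cite{WSHC}, the influence of a token decays by only a constant factor over the entire sequence.
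\item \emph{We show why fixed norms are assumed.} If norms may vary between samples, a target of complexity $\cO(L^4)$ can require more than any prescribed power of $L$ steps.
\end{itemize}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean or operator norm and $\ip{M}{M'}=\mathrm{Tr}(M^TM')$ for matrices. A matrix is \emph{Gaussian} if its entries are i.i.d.\ $N(0,2/m)$, where $m$ is the width. Constants in $\cO,\Omega,\mathrm{poly}$ depend only on the constants $C_{min},C_{max}$ below, and $\widetilde\cO$ also hides logarithms.

\section{Preliminaries}
\subsection{Function Complexity}
Following \cite{WSHC}, for $\psi(z)=\sum_{k\ge0}c_kz^k$ put
\[
\sC(\psi,R)=1+\sum_{k\ge1}k|c_k|R^k,\qquad
\sC_N(\psi,R)=1+\sum_{k\ge1}L^{1.5N}C_1^N\sqrt{C_{N,k}}\,(k/N)^N|c_k|R^k .
\]
Here $C_1>100$ is a constant, and $C_{N,k}\ge1$ is the largest multinomial coefficient of degree $k$ in $N$ variables. Note that $\sC\le\sC_N$ when $N\le L$.

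\subsection{Concept Class}
Tokens $X_l\in\R^d$ satisfy $C_{min}\le\|X_l\|\le C_{max}$ for two positive constants. The constant $C_0$ of \cite{WSHC} is specified up to a constant factor, by $C_0\sim C_{max}/C_{min}$. We take $C_0=2^{C_{max}/2}C_{max}/C_{min}$. Appendix~\ref{app:const} covers the choice $C_0=C_{max}/C_{min}$ as well. In both classes, the vectors $\beta$ have norm at most $1$.

\paragraph{Additive Concept Class.}
\begin{equation}\label{add}
F^*(x)=\sum_{l,r}\psi_{l,r}\Big(\frac{\beta_{l,r}^TX_l}{\|X_l\|}\Big),\qquad
\sC^*=L^{3.5}\sum_{l,r}\sC(\psi_{l,r},C_0\sqrt L).
\end{equation}

\paragraph{$N$-variables Concept Class.}
For distinct positions $l_1,\dots,l_N$ with $l_0=\max_il_i-\min_il_i$,
\begin{equation}\label{nvar}
\begin{aligned}
F^*(x)&=\sum_r\psi_r\Big(\frac{\ip{\beta_r}{[X_{l_1},\dots,X_{l_N}]}}{\sqrt N\max_i\|X_{l_i}\|}\Big),\\
\sC^*&=\min\Big\{L^2\sum_r\sC_N(\psi_r,C_0\sqrt L),\ L^{3.5}\sum_r\sC(\psi_r,2^{l_0}C_0\sqrt L)\Big\}.
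\end{aligned}
\end{equation}
For both classes we use one smaller quantity, in which $\psi$ runs over the terms of $F^*$:
\[
\sC_\circ=L^{1.5}\sum_\psi\sC(\psi,C_0\sqrt L)\ \le\ \sC^*.
\]

\subsection{Results on Positive Definite Functions}
For standard normal variables $g,g'$ with correlation $z$, the arc-cosine kernels \cite{CS,DFS} are
\[
\Gamma(z)=2\E\,\phi(g)\phi(g')=\frac{\sqrt{1-z^2}+(\pi-\arccos z)z}{\pi},\qquad
\Sigma(z)=2\Pr(g,g'>0)=1-\frac{\arccos z}{\pi}.
\]
Both have nonnegative Taylor coefficients with sum $1$. Since $\Gamma'=\Sigma\in[0,1]$, the function $\Gamma$ is $1$-Lipschitz and $\Gamma(z)\ge z$. The function $\Sigma$ is H\"older continuous with exponent $1/2$.

For inputs $x,x'$, let $q_l=1+L^{-3}\sum_{k\le l}\|X_k\|^2$, and define $q_l'$ in the same way. Starting from $K_0=1$, put
\begin{equation}\label{kernel}
\rho_l=\frac{K_{l-1}+L^{-3}\ip{X_l}{X_l'}}{\sqrt{q_lq_l'}},\qquad
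K_l=\sqrt{q_lq_l'}\,\Gamma(\rho_l),\qquad
\Theta=\sum_{l=1}^LK_{l-1}\prod_{j=l}^L\Sigma(\rho_j).
\end{equation}
These are positive semidefinite kernels in $(x,x')$, by the Schur product theorem. For $x=x'$ we have $\rho_l=1$, $K_l=q_l=\cO(1)$ and $\Theta=\cO(L)$.

Let $\cH$ be the reproducing kernel Hilbert space of $\Theta$ on the set of inputs under consideration. We use the standard inclusion theorem \cite{Aron}: if $\Theta(x,x')-\ip{\Phi(x)}{\Phi(x')}$ is positive semidefinite for a feature map $\Phi$, then
\begin{equation}\label{incl}
\|\ip{v}{\Phi(\cdot)}\|_\cH\le\|v\|\quad\text{for all }v.
\end{equation}

\section{Main Results}
The network is
\[
g_0=M_0,\qquad g_l=Wh_{l-1}+AX_l,\qquad h_l=\phi(g_l),\qquad f(W,x)=B^Th_L .
\]
At initialization $M_0\in\R^m$, $W^0\in\R^{m\times m}$, $L^{3/2}A\in\R^{m\times d}$ and $\sqrt{2/m}\,B\in\R^m$ are independent and Gaussian. Only $W$ is trained. On i.i.d.\ samples $(x_t,y_t)\sim\cD$ with $y_t=\pm1$, SGD for the loss $\log(1+e^{-yf})$ is
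\begin{equation}\label{sgd}
W^t=W^{t-1}+\eta\,a_ty_t\nabla_Wf(W^{t-1},x_t),\qquad a_t=\big(1+e^{y_tf(W^{t-1},x_t)}\big)^{-1},
\end{equation}
with the convention $\phi'(0)=0$. The test error is $\err(W)=\Pr_{\cD}(yf(W,x)<0)$. We say that $\cD$ has \emph{fixed norms} if each $\|X_l\|$ is almost surely constant. The constant may depend on $l$.

\begin{theo}\label{main}
Let $\delta\in(0,e^{-1}]$ and let $\cD$ have fixed norms. Suppose $yF^*(x)\ge1$ almost surely, with $F^*$ as in \eqref{add} or \eqref{nvar}. If $m\ge m^*=\mathrm{poly}(n,L,\delta^{-1})$ and $\eta=2/m$, then with probability at least $1-\delta$,
\[
\frac1n\sum_{k=1}^n\err(W^k)\le\cO\Big(\frac{\sC_\circ^2\log(n/\delta)}n\Big)+\cO\Big(\frac{\log(1/\delta)}n\Big).
\]
In particular, the bound holds with $\sC^*$ in place of $\sC_\circ$.
\end{theo}

\begin{rem}\label{corr}
The hypotheses differ from the printed ones of \cite[Theorem 2]{WSHC} in two places.
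\begin{enumerate}[(i)]
\item The entries of $B$ have variance $1$, where $1/m$ is printed. The kernel normalization and the gradient estimates in that paper correspond to variance $1$.
\item Norms are fixed, whereas the printed statement lets them vary in $[C_{min},C_{max}]$. Its proof compares Taylor coefficients of kernels as if $\sqrt{q_lq_l'}$ did not depend on the pair of samples.
\end{enumerate}
Appendix~\ref{app:false} proves that the statement is false if either change is omitted. For $A$ we follow the model and proofs of \cite{WSHC}, rather than the variance in its algorithm box.
\end{rem}

\section{Proof of the Main Theorem}
We prove three statements. The first two do not need fixed norms. The first says that the network follows a kernel method.

\begin{theo}\label{track}
Fix any sequence $(x_t,y_t)_{t\le n}$, and let $\eta=2\nu/m$ with $\nu>0$. If $m\ge\mathrm{poly}(n,L,1+\nu)$, then with probability at least $1-m^{-1/10}$, for all $t,t'\le n$,
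\begin{align*}
\big|\ip{h_L(W^0,x_t)}{h_L(W^0,x_{t'})}-K_L(x_t,x_{t'})\big|&\le m^{-1/20},\\
\Big|f(W^{t-1},x_t)-f(W^0,x_t)-\nu\sum_{s<t}a_sy_s\Theta(x_s,x_t)\Big|&\le m^{-1/20}.
\end{align*}
\end{theo}

\begin{theo}\label{gen}
Suppose $F\in\cH$ and $yF(x)\ge1$ almost surely. For $\delta,m,\eta$ as in Theorem~\ref{main}, with probability at least $1-\delta$,
\[
\sum_{k=1}^n\err(W^k)\le\cO\big(\|F\|_\cH^2\,(L+\log(n/\delta))+\log(1/\delta)\big).
\]
\end{theo}

\begin{theo}\label{comp}
Under the hypotheses of Theorem~\ref{main}, if $\sC_\circ<\infty$, there is $F\in\cH$ with $yF(x)\ge1$ almost surely and $\|F\|_\cH=\cO(\sC_\circ/\sqrt L)$.
\end{theo}

Substituting Theorem~\ref{comp} into Theorem~\ref{gen} gives Theorem~\ref{main}.

\subsection{Calculation of the Kernel: Proof of Theorem \ref{track}}
Put $\varepsilon=m^{-2/5}$, $\zeta=m^{-1/10}$ and $T=2nL$. Finitely many fixed polynomials in $n,L,\nu,\log m$ occur below. We take $m$ so large that each is at most $m^{1/100}$.

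\subsubsection{Two Probability Lemmas}
The first lemma is a form of Gaussian conditioning \cite{Bolt,BM,Lu}. For symmetric matrices, see \cite[Theorem 3]{Reeves}.

\begin{lem}\label{query}
Let $W\in\R^{m\times m}$ be Gaussian. A procedure holds side data independent of $W$ and asks, in a fixed order, for $T\le m$ products $Wh$ and $T$ products $W^Tb$. Each query is a function of the side data and the earlier answers. Then, on an enlarged probability space, there are $U,V,G,H\in\R^{m\times T}$ such that:
\begin{enumerate}[(a)]
\item $U$ and $V$ have orthonormal columns, and their ranges contain all queries $h$ and $b$, respectively;
\item $[G,H]$ is Gaussian and independent of the side data;
\item $E=W-GU^T-VH^T$ satisfies $\|EU\|_F=\|E^TV\|_F$ and $\E\|EU\|_F^2=2T^2/m$.
\end{enumerate}
\end{lem}
\begin{proof}
Apply Gram--Schmidt on each side, choosing any new direction when a query lies in the span of earlier ones. We may thus assume that the queries are the columns $u_j$ of $U$ and $v_i$ of $V$.

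Let $U_-,V_-$ be the columns queried so far. Given the history, $(I-V_-V_-^T)W(I-U_-U_-^T)$ has the law it would have for deterministic $U_-,V_-$. This follows by induction, because orthogonal components of a Gaussian matrix are independent. So for a new query $u_j$, the component of $Wu_j$ orthogonal to $V_-$ is an isotropic normal vector in that subspace. Adding an independent normal vector in the range of $V_-$ gives $G_j\sim N(0,\frac2mI)$, independent of the history, with $Wu_j-G_j\in\mathrm{range}(V_-)$. For a new query $v_i$, define $H_i$ symmetrically. These columns satisfy (b).

By construction $Eu_j\in\mathrm{range}(V)$ and $E^Tv_i\in\mathrm{range}(U)$. Hence both norms in (c) equal $\|V^TEU\|_F$. The entries of this matrix are
\[
v_i^TEu_j=v_i^TWu_j-v_i^TG_j-H_i^Tu_j .
\]
If $u_j$ was queried before $v_i$, the first two terms cancel and $H_i$ is independent of $u_j$. Otherwise the first and third cancel and $G_j$ is independent of $v_i$. In both cases the entry is $N(0,2/m)$.
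\end{proof}

For $g,\hat g\in\R^m$ let $D(g)=\mathrm{diag}(\mathbf 1\{g_j>0\})$ and $D[g,\hat g]=\int_0^1D(g+s(\hat g-g))\,ds$, so that
\[
\phi(\hat g)-\phi(g)=D[g,\hat g](\hat g-g).
\]
Given a matrix $P$ with $m$ rows, a \emph{gate at $\xi\ne0$} is a matrix $D[g,\hat g]$ with both $g$ and $\hat g$ within distance $m^{-1/6}\|\xi\|$ of $P\xi$. The second lemma concerns a single layer. It is a robust version of the weight distribution condition of \cite{HV}.

\begin{lem}\label{gate}
Let $[P,Q]$ be Gaussian with $m$ rows and $p=\cO(nL)$ columns. With probability at least $1-2/m$, we have $\|P\|,\|Q\|\le2$ and, for all unit vectors $\xi,\xi'$ and all gates $D,D'$ at $\xi,\xi'$:
\begin{enumerate}[(a)]
\item $|\ip{\phi(P\xi)}{\phi(P\xi')}-\Gamma(\ip\xi{\xi'})|$ and $\|Q^T\phi(P\xi)\|$ are at most $\varepsilon$;
\item $\|P^TDP-I\|$, $\|P^TDQ\|$ and $\|Q^TDD'Q-\Sigma(\ip\xi{\xi'})I\|$ are at most $\zeta$;
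\item $\|P^TD\|$ and $\|Q^TD\|$ are at most $1+\zeta$.
\end{enumerate}
\end{lem}
\begin{proof}
First take $\xi,\xi'$ in a $1/m$-net of the sphere of size at most $(3m)^p$, with $D=D(P\xi)$ and $D'=D(P\xi')$. Each entry of the expressions in (a) and (b), and of $[P,Q]^T[P,Q]-2I$, is an average of $m$ i.i.d.\ centered variables of sub-exponential norm $\cO(1)$. (The identity $\E P^TDP=I$ comes from the symmetry $P\mapsto-P$.) By Bernstein's inequality, such an average exceeds $m^{-0.45}$ in absolute value with probability at most $2e^{-\Omega(m^{0.1})}$.

Let $\tau=m^{-1/9}$. The event $|(P\xi)_j|\le\tau/\sqrt m$ has probability at most $\tau$. With the same failure probability as before, it occurs for at most $2\tau m$ indices $j$. Take a union bound over all these events. Also, with probability at least $1-1/m$, every row of $[P,Q]$ has squared norm $\cO(p\log m/m)$.

Now $\|P\|,\|Q\|\le2$, and (a) extends from the net by Lipschitz continuity. For (b), let $\|g-P\xi\|\le m^{-1/6}=\tau^{3/2}$, and let $\bar\xi$ be the net point nearest to $\xi$. Then $\|g-P\bar\xi\|\le2\tau^{3/2}$, so at most $4\tau m$ coordinates of $g-P\bar\xi$ exceed $\tau/\sqrt m$ in absolute value. Hence $D(g)$ and $D(P\bar\xi)$ differ in at most $6\tau m$ places. This changes the matrices in (b) by $\cO(\tau p\log m)\le\zeta/2$, while $\Sigma$ changes by $\cO(m^{-1/2})$. Averaging over segments gives (b) for all gates. Finally, (c) follows from (b) with $\xi'=\xi$ and $D'=D$, since $D-D^2$ is positive semidefinite.
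\end{proof}

\subsubsection{SGD as a Sequence of Queries}
Let $(g_l,h_l)$ and $(\hat g_l,\hat h_l)$ be the forward passes of two matrices $W,\hat W$ on one input $x$. Define a backward pass by
\[
D_l=D[g_l,\hat g_l],\qquad b_L=\sqrt{2/m}\,D_LB,\qquad b_l=D_l\hat W^Tb_{l+1},\qquad
J(W,\hat W,x)=\sum_{l=1}^Lb_lh_{l-1}^T .
\]
Then $\nabla_Wf(W,x)=\sqrt{m/2}\,J(W,W,x)$. Unrolling $\hat h_l-h_l=D_l\big(\hat W(\hat h_{l-1}-h_{l-1})+(\hat W-W)h_{l-1}\big)$ gives
\[
f(\hat W,x)-f(W,x)=\sqrt{m/2}\,\ip{J(W,\hat W,x)}{\hat W-W}.
\]
Put $J_t=J(W^{t-1},W^{t-1},x_t)$ and $\hat J_t=J(W^0,W^{t-1},x_t)$. By \eqref{sgd} we have the exact identities
\begin{equation}\label{exact}
W^{t-1}-W^0=\nu\sqrt{\tfrac2m}\sum_{s<t}a_sy_sJ_s,\qquad
f(W^{t-1},x_t)-f(W^0,x_t)=\nu\sum_{s<t}a_sy_s\ip{J_s}{\hat J_t}.
\end{equation}

Computing $J_t$ and $\hat J_t$ takes two forward and two backward passes, and $W^{t-1}-W^0$ is known from earlier steps. So the whole computation is a procedure as in Lemma~\ref{query} for $W^0$, with side data $(M_0,A,B)$, after padding with dummy queries. Restricting $A$ to the span of the tokens, we may assume $d\le nL$. Set
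\[
P=[M_0,\ L^{3/2}A,\ G],\qquad Q=[\sqrt{2/m}\,B,\ H].
\]
Then $[P,Q]$ is Gaussian. By Markov's inequality, the bound $\|EU\|_F\le\varepsilon$ and the conclusions of Lemma~\ref{gate} hold together, except with probability $2T^2m^{-1/5}+2/m\le m^{-1/10}$. The rest of the proof is deterministic.

Call step $t$ \emph{near} if $\|W^{t-1}-W^0\|\le\varepsilon$. We consider only passes made at near steps, and check at the end that every step is near. If $W$ is the matrix of such a pass and $h,b$ are queries, then
\begin{equation}\label{leak}
\|Wh-GU^Th\|\le\|Q^Th\|+2\varepsilon\|h\|,\qquad
\|W^Tb-HV^Tb\|\le\|P^Tb\|+2\varepsilon\|b\|.
\end{equation}

\subsubsection{Forward Correlation}
Write $g_l=P\xi_l+e_l$, where $\xi_0=(1,0,0)$ and $\xi_l=(0,L^{-3/2}X_l,U^Th_{l-1})$. Thus $e_0=0$ and $e_l=Wh_{l-1}-GU^Th_{l-1}$. For any two forward passes, the second marked by primes, Lemma~\ref{query}(a) gives
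\begin{equation}\label{xi}
\ip{\xi_l}{\xi_l'}=\ip{h_{l-1}}{h_{l-1}'}+L^{-3}\ip{X_l}{X_l'}.
\end{equation}
Suppose $1/2\le\|\xi_l\|^2\le2q_L$ and $\|e_l\|\le m^{-1/6}\|\xi_l\|$. Then $h_l=\phi(P\xi_l)+De_l$ for a gate $D$ at $\xi_l$. By Lemma~\ref{gate}(a,c) and \eqref{leak},
\[
\|h_l\|^2=\|\xi_l\|^2+\cO(\varepsilon+\|e_l\|),\qquad
\|e_{l+1}\|\le\|Q^TD\|\,\|e_l\|+\cO(\varepsilon)\le(1+\zeta)\|e_l\|+\cO(\varepsilon).
\]
Since $(1+\zeta)^L\le2$, induction with \eqref{xi} gives $\|e_l\|=\cO(L\varepsilon)$ and $\|\xi_l\|^2=q_l+\cO(L^2\varepsilon)$. In particular, the two suppositions persist up to $l=L$.

Let $\tilde\rho_l$ be the cosine of the angle between $\xi_l$ and $\xi_l'$. By Lemma~\ref{gate}(a) and \eqref{xi},
\begin{align*}
\ip{h_l}{h_l'}&=\sqrt{q_lq_l'}\,\Gamma(\tilde\rho_l)+\cO(L^2\varepsilon),\\
\sqrt{q_lq_l'}\,\tilde\rho_l&=\ip{h_{l-1}}{h_{l-1}'}+L^{-3}\ip{X_l}{X_l'}+\cO(L^2\varepsilon).
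\end{align*}
This is the recursion \eqref{kernel} up to small errors. Since $\Gamma$ is $1$-Lipschitz, the errors add up:
\begin{equation}\label{fwd}
\ip{h_l}{h_l'}=K_l+\cO(L^3\varepsilon),\qquad\tilde\rho_l=\rho_l+\cO(L^3\varepsilon).
\end{equation}
If the two passes have the same input, then $\rho_l=1$, so $\|\xi_l-\xi_l'\|=\cO(L^{3/2}m^{-1/5})$. It follows that in every backward pass, $D_l=D[g_l,\hat g_l]$ is a gate at $\xi_l$.

\subsubsection{Backward Correlation}
Write $b_l=D_l(Q\omega_l+\tilde e_l)$, where $\omega_L=(1,0)$, $\tilde e_L=0$ and, for $l<L$,
\[
\omega_l=(0,V^Tb_{l+1}),\qquad \tilde e_l=\hat W^Tb_{l+1}-HV^Tb_{l+1}.
\]
By Lemma~\ref{gate}(b,c) and \eqref{leak},
\[
\|\omega_{l-1}\|=\|b_l\|\le(1+\zeta)\|\omega_l\|+\|\tilde e_l\|,\qquad
\|\tilde e_{l-1}\|\le\zeta\|\omega_l\|+(1+\zeta)\|\tilde e_l\|+2\varepsilon\|b_l\|.
\]
Downward induction gives $\|\omega_l\|,\|b_l\|\le2$ and $\|\tilde e_l\|=\cO(L\zeta)$. So for two backward passes, Lemma~\ref{gate}(b) gives
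\[
\ip{b_l}{b_k'}=\Sigma\big(\cos\angle(\xi_l,\xi_k')\big)\ip{\omega_l}{\omega_k'}+\cO(L\zeta).
\]
The product $\ip{\omega_l}{\omega_k'}$ equals $\ip{b_{l+1}}{b_{k+1}'}$ if $l,k<L$. It equals $1$ if $l=k=L$, and $0$ if exactly one index is $L$. Iterate, using $0\le\Sigma\le1$, \eqref{fwd} and the H\"older continuity of $\Sigma$:
\[
\ip{b_l}{b_k'}=\mathbf 1\{l=k\}\prod_{j=l}^L\Sigma(\rho_j)+\cO(L^2\zeta).
\]
Therefore
\begin{equation}\label{ntk}
\ip J{J'}=\sum_{l,k}\ip{b_l}{b_k'}\ip{h_{l-1}}{h_{k-1}'}=\Theta(x,x')+\cO(L^4\zeta).
\end{equation}

If all steps $s<t$ are near, then \eqref{ntk} gives $\|J_s\|_F^2=\cO(L)$, and \eqref{exact} gives $\|W^{t-1}-W^0\|=\cO(\nu n\sqrt{L/m})\le\varepsilon$. So every step is near. The first claim of Theorem~\ref{track} now follows from \eqref{fwd}, and the second from \eqref{exact} and \eqref{ntk}.\qed

\subsection{Generalization: Proof of Theorem \ref{gen}}
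This is the perceptron argument \cite{Nov}, in the form used for the logistic loss in \cite{JT,Tel}. Run $n'=n+1$ steps and put
\[
z_t=y_tf(W^{t-1},x_t),\qquad F_t=\sum_{s\le t}a_sy_s\Theta(x_s,\cdot),\qquad S=\sum_{t\le n'}a_t .
\]
Condition on the samples and apply Theorem~\ref{track} with $\nu=1$. Given everything but $B$, the value $f(W^0,x_t)$ is $N(0,\|h_L\|^2)$, and $\|h_L\|=\cO(1)$ by the first claim of that theorem. So with probability at least $1-\delta/2$,
\[
y_tF_{t-1}(x_t)\le z_t+\cO\big(\sqrt{\log(n/\delta)}\big)\quad\text{for all }t\le n'.
\]
Since $0<a_t\le e^{-z_t}$, we have $a_t(z_t-\log n')\le1/n'$. Hence
\[
\|F_{n'}\|_\cH^2=\sum_{t\le n'}\big(2a_ty_tF_{t-1}(x_t)+a_t^2\Theta(x_t,x_t)\big)\le\kappa S+2,\qquad\kappa=\cO(L+\log(n/\delta)).
\]
The margin gives $S\le\ip{F_{n'}}F_\cH\le\|F\|_\cH\sqrt{\kappa S+2}$. Thus $S\le\max\{1,(\kappa+2)\|F\|_\cH^2\}$.

Let $\iota_t=\mathbf 1\{z_t<0\}$, so that $\iota_t\le2a_t$. Given the initialization and the earlier samples, $\iota_t$ has mean $p_t=\err(W^{t-1})$, and $e^{p_t/2-\iota_t}$ has mean $e^{p_t/2}(1-(1-e^{-1})p_t)\le1$. Apply Markov's inequality to the product of these variables. With probability at least $1-\delta/2$,
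\[
\sum_{t\le n'}p_t\le2\sum_{t\le n'}\iota_t+2\log(2/\delta)\le4S+2\log(2/\delta).
\]
This proves the theorem.\qed

\subsection{Complexity of Functions: Proof of Theorem \ref{comp}}\label{sec:comp}
With fixed norms, $q_l=q_l'$ is a constant. So $K_l,\rho_l,\Theta$ are power series with nonnegative coefficients in the variables $u_l=L^{-3}\ip{X_l}{X_l'}$. They converge for $|u_l|\le L^{-3}\|X_l\|^2$. Write $\succeq$ for coefficientwise domination. It is preserved by sums and products of such series and by composition with $\Sigma$. It implies domination as positive semidefinite kernels.

\paragraph{Every token reaches the last step.}
Put $\sigma=C_{max}^2/L^2$ and $\lambda=2^{-C_{max}}$, so that $q_l\le1+\sigma$. Bars denote values at $u=0$. From $\Gamma(z)\ge z$ we get $\bar K_l\ge\bar K_{l-1}\ge1$, and hence $\bar\rho_l\ge1/(1+\sigma)$. The angle $\theta=\arccos\bar\rho_l\le\pi/2$ satisfies $1+\theta^2/2\le\sec\theta\le1+\sigma$, so
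\[
\Sigma(\bar\rho_l)=1-\theta/\pi\ge4^{-\theta/\pi}\ge\lambda^{1/L}.
\]
Since $\Gamma'=\Sigma$, the chain rule shows that the coefficient of $u_l$ in $q_L\rho_L=K_{L-1}+u_L$ is $\prod_{j=l}^{L-1}\Sigma(\bar\rho_j)\ge\lambda$. Keeping only the last term of $\Theta$, we obtain
\begin{equation}\label{last}
\Theta\succeq\Sigma(\rho_L)\succeq\Sigma\Big(\frac{1+w}{1+\sigma}\Big)=:\sum_{k\ge0}\alpha_kw^k,\qquad w=\lambda\sum_lu_l=\frac{\lambda\ip x{x'}}{L^3},
\end{equation}
where $x,x'$ are viewed as vectors in $\R^{dL}$.

\paragraph{The coefficients.}
We have $\alpha_0\ge1/2$ and $\alpha_1\ge1/(\pi(1+\sigma))$. For the others we compare with a rational function, as in \cite{WSHC}. With $z=(1+w)/(1+\sigma)$,
\[
(1+\sigma)^2\sum_{k\ge2}k(k-1)\alpha_kw^{k-2}=\frac z{\pi(1-z^2)^{3/2}}\succeq\frac z{\pi(1-z^2)}
=\frac{1+\sigma}{2\pi}\Big(\frac1{\sigma-w}-\frac1{2+\sigma+w}\Big).
\]
The coefficient of $w^{k-2}$ in the last bracket is at least $\sigma^{1-k}-(2+\sigma)^{1-k}\ge\frac2{2+\sigma}\sigma^{1-k}$. Hence
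\begin{equation}\label{alpha}
\alpha_k=\Omega(\sigma^{1-k}/k^2)\quad\text{for all }k\ge1.
\end{equation}
With $R=C_{max}\sqrt{L/\lambda}$, this says $\Theta\succeq\Omega((Lk)^{-2})(\ip x{x'}/R^2)^k$. As in \cite{Arora}, apply \eqref{incl} with $\Phi(x)$ a multiple of $x^{\otimes k}$:
\[
\|1\|_\cH\le\sqrt2,\qquad\|\ip\beta\cdot^k\|_\cH\le\cO(L)\,k\,(R\|\beta\|)^k\quad\text{for all }\beta\in\R^{dL},\ k\ge1.
\]

\paragraph{The target.}
Because the norms are fixed, each term of $F^*$ has the form $\psi(\ip\beta x)$ with $|\ip\beta x|\le1$ and $R\|\beta\|\le R/C_{min}=C_0\sqrt L$. Let $\mathscr S=\sum_\psi\sC(\psi,C_0\sqrt L)$, and write $F^*=c+F^\circ$, where $c$ collects the constant terms. Summing over monomials gives $\|F^\circ\|_\cH=\cO(L\mathscr S)$ and $|F^\circ|\le\mathscr S-1$.

If $|c|>\mathscr S$, all labels equal the sign of $c$, and replacing $c$ by $\mathrm{sign}(c)\,\mathscr S$ keeps the margin. So we may assume $|c|\le\mathscr S$. The resulting function has norm $\cO(L\mathscr S)=\cO(\sC_\circ/\sqrt L)$.\qed

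\section{Discussion}
The proof is shorter than that of \cite{WSHC} for four reasons.
\begin{enumerate}[1)]
\item Lemma~\ref{query} allows adaptive queries, so it handles weight sharing, transposes and the dependence of $W^t$ on $W^0$ together. We never bound the operator norm of a product $D_LW\cdots D_lW$, and we need no estimate that is uniform over a ball of weights.
\item Backward vectors from different times are nearly orthogonal because $B$ and $H$ are separate columns of $Q$. The recursion that computes the diagonal terms therefore also disposes of the others.
\item The perceptron argument runs in $\cH$. No target weight matrix is constructed and no Gram matrix is inverted.
\item All angles $\arccos\bar\rho_l$ are $\cO(1/L)$, so $\prod_l\Sigma(\bar\rho_l)$ is bounded below by a constant. This replaces the $\Omega(L^{-4})$ estimate of \cite{WSHC}, and the single inequality \eqref{last} covers both concept classes.
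\end{enumerate}
The width is polynomial in $L$ because of Lemma~\ref{gate}(c). The error in one time step reaches the next through $Q^TD$ or $P^TD$, whose norms are close to $1$, although $\|W^0\|$ is close to $2\sqrt2$.

\section{Related Work}
\paragraph{Over-parameterized recurrent networks.}
The theorem and the concept classes are due to \cite{WSHC}, which builds on \cite{ALS,AL,CG}. Diagonal matrices that express a difference of ReLU outputs exactly are already used in \cite{ALS}. Panigrahi and Goyal \cite{PG} learn functions of the whole sequence in a different setting, with rescaled and padded inputs and with both $W$ and $A$ trained. Cayci and Eryilmaz \cite{CE} analyze RNNs with smooth activations. The kernel \eqref{kernel} is the part of the recurrent NTK \cite{RNTK,Yang} that belongs to $W$.

\paragraph{Gaussian conditioning.}
The technique behind Lemma~\ref{query} comes from the analysis of message passing \cite{Bolt,BM}, and Yang \cite{Yang} uses it for infinite-width networks with shared weights. Finite-dimensional versions appear in \cite{Lu,Reeves}, and quantitative limits of tensor programs in \cite{AMT,QTP}. The general bound of \cite{Reeves} grows exponentially with the number of products. What we add is the combination with a condition in the style of \cite{HV}, which gives polynomial error growth for the training of a ReLU RNN.

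\paragraph{Generalization in the kernel regime.}
Bounds in terms of the NTK norm of the target appear in \cite{Arora,CG}. The $1/n$ rate for online SGD under a margin condition, and its link with the perceptron, appear in \cite{JT,Tel}.

\section{Conclusion and Future Work}
We proved the bound of \cite{WSHC}, with the two corrections of Remark~\ref{corr} and a smaller complexity, from two probability lemmas, the perceptron argument and one power series. We did not optimize the polynomial in the width. When norms vary between samples, Theorem~\ref{gen} still holds, but the complexities in \eqref{add} and \eqref{nvar} are too small. Finding the right complexity in that case remains open.

\begin{thebibliography}{99}
\small
\bibitem{AMT} A. Agazzi, E. Mosig Garc\'ia, D. Trevisan. Quantitative Gaussian-process limits of tensor programs. arXiv:2607.06290.
\bibitem{RNTK} S. Alemohammad, Z. Wang, R. Balestriero, R. Baraniuk. The recurrent neural tangent kernel. arXiv:2006.10246.
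\bibitem{AL} Z. Allen-Zhu, Y. Li. Can SGD learn recurrent neural networks with provable generalization? arXiv:1902.01028.
\bibitem{ALS} Z. Allen-Zhu, Y. Li, Z. Song. On the convergence rate of training recurrent neural networks. arXiv:1810.12065.
\bibitem{Aron} N. Aronszajn. Theory of reproducing kernels. \emph{Trans. Amer. Math. Soc.} 68, 1950.
\bibitem{Arora} S. Arora, S. Du, W. Hu, Z. Li, R. Wang. Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. \emph{ICML}, 2019.
\bibitem{BM} M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans. Inform. Theory} 57, 2011.
\bibitem{Bolt} E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.} 325, 2014.
\bibitem{CG} Y. Cao, Q. Gu. Generalization bounds of stochastic gradient descent for wide and deep neural networks. arXiv:1905.13210.
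\bibitem{CE} S. Cayci, A. Eryilmaz. Convergence of gradient descent for recurrent neural networks: a nonasymptotic analysis. arXiv:2402.12241.
\bibitem{CS} Y. Cho, L. Saul. Kernel methods for deep learning. \emph{NIPS}, 2009.
\bibitem{DFS} A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. arXiv:1602.05897.
\bibitem{HV} P. Hand, V. Voroninski. Global guarantees for enforcing deep generative priors by empirical risk. arXiv:1705.07576.
\bibitem{JT} Z. Ji, M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. arXiv:1909.12292.
\bibitem{Lu} Y. M. Lu. Householder Dice: a matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. arXiv:2101.07464.
\bibitem{Nov} A. Novikoff. On convergence proofs on perceptrons. \emph{Symposium on the Mathematical Theory of Automata}, 1962.
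\bibitem{PG} A. Panigrahi, N. Goyal. Learning and generalization in RNNs. arXiv:2106.00047.
\bibitem{QTP} \emph{Quantitative limits of tensor programs for backward passes and gradient descent.} arXiv:2612.37191.
\bibitem{Reeves} G. Reeves. Dimension-free bounds for generalized first-order methods via Gaussian coupling. arXiv:2508.10782.
\bibitem{Tel} M. Telgarsky. Feature selection with gradient descent on two-layer networks in low-rotation regimes. arXiv:2208.02789.
\bibitem{WSHC} L. Wang, B. Shen, B. Hu, X. Cao. On the provable generalization of recurrent neural networks. arXiv:2109.14142.
\bibitem{Yang} G. Yang. Tensor programs II: neural tangent kernel for any architecture. arXiv:2006.14548.
\end{thebibliography}

\appendix
\section*{Supplementary Materials}
The proof of Theorem~\ref{main} uses nothing below. These sections compare it with the printed statement of \cite{WSHC}.

\section{The Printed Statement Needs Both Corrections}\label{app:false}
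\subsection{The Output Scale}
Let $B\sim N(0,I/m)$ and $\eta=\cO(1/m)$. Fix $n$ and $L$, allow constants to depend on them, and let $m\to\infty$. With probability tending to $1$, the outputs on the training inputs and on a fresh test input are $\cO(1)$-Lipschitz on $\|W-W^0\|_F\le1$, and their gradients are $\cO(1)$ there. So training moves the test output by $\cO(1/m)$. Its initial value is conditionally centered normal, with standard deviation of order $m^{-1/2}$. The expected test error therefore tends to $1/2$, however large $n$ is.

\subsection{Norms That Vary between Samples}
We return to $B\sim N(0,I)$ and take $d=2$, $C_{min}=1$, $C_{max}=2$ and $\beta=(1,0)$. Constants may now depend on the integer $a$.

\begin{pro}
For every integer $a\ge1$ there are $\gamma,c>0$ such that the following holds for all large $L$. There is a distribution with $yF^*(x)\ge1$ for
\[
F^*(x)=\gamma^{-1}\big(\beta^TX_L/\|X_L\|-1/2\big)
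\]
on which, for all $n\le L^a$, $m\ge\mathrm{poly}(L)$ and $0<\eta\le2L^a/m$, we have $\frac1n\sum_{k=1}^n\err(W^k)\ge c$ with probability at least $0.4$.
\end{pro}

This target belongs to both classes and has $\sC^*=\cO(L^4)$. For $a=10$ and $n=L^{10}$, the printed bound would give error $o(1)$ with probability at least $1-e^{-1}>0.6$, a contradiction.

\begin{proof}
\emph{The distribution.} Let $j=4a+8$. On the annulus $1<\|Z\|<2$, with the rays at angles $\pm\pi/3$ removed, let $y(Z)$ be the sign of $\beta^TZ/\|Z\|-1/2$.

No nonzero polynomial $p$ satisfies $yp\ge0$ there. Indeed, write $p=\chi^kp_1$, where the linear form $\chi$ vanishes on the ray at angle $\pi/3$ and does not divide $p_1$. Then $p_1$ has finitely many zeros on the line $\chi=0$. The label changes across the ray, so $k$ is odd. It does not change across the opposite ray, so $k$ is even.

Let $\Phi(Z)$ list the monomials of degree less than $j$. By separation in finite dimensions, $0$ lies in the convex hull of the vectors $y(Z)\Phi(Z)$. So there are finitely many distinct points $Z_i$ and probabilities $\mu_i>0$, independent of $L$, such that
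\[
\Lambda p:=\sum_i\mu_i\,y(Z_i)\,p(Z_i)=0\quad\text{whenever }\deg p<j .
\]
Draw the prefix $x^-=(X_1,\dots,X_{L-1})$ uniformly from $\{\pm\beta\}^{L-1}$. Independently, let $X_L=Z_i$ and $y=y(Z_i)$ with probability $\mu_i$. Take $\gamma=\min_i|\beta^TZ_i/\|Z_i\|-1/2|$.

\emph{The kernel is almost a polynomial in the last token.} Let $x$ be a training input and $x^-$ an independent prefix. With probability $1-e^{-\Omega(L)}$, the two prefixes differ in at least $L/3$ places. They have fixed norms, so Section~\ref{sec:comp} gives $K_{L-1}\succeq\lambda\sum_{l<L}u_l$. Every monomial is largest at $u_l\equiv L^{-3}$, where $K_{L-1}=q_{L-1}$. Therefore
\[
0\le K_{L-1}\le q_{L-1}-\tfrac23\lambda L^{-2}.
\]
Now $\Theta(x,(x^-,Z))$ is $\Sigma(\rho_L)$ times a factor $\cO(L)$ that does not depend on $Z$, and
\[
\rho_L=\frac{K_{L-1}+L^{-3}X_L^TZ}{\sqrt{q_L}\sqrt{q_{L-1}+L^{-3}Z^TZ}} .
\]
For complex $Z$ with $\|Z\|^2\le\lambda L/3$, the numerator has modulus at most $q_{L-1}-\frac23\lambda L^{-2}+\cO(L^{-5/2})$, and the denominator has modulus at least $q_{L-1}-\frac13\lambda L^{-2}$. So for large $L$, the function $\Sigma(\rho_L)$ is holomorphic and bounded by $1$ on this ball. By Cauchy's estimates, on $\|Z\|\le2$ it is within $\cO(L^{-j/2})$ of a polynomial of degree less than $j$. Hence
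\begin{equation}\label{flat}
\Lambda\,\Theta(x,(x^-,\cdot))=\cO(L^{1-j/2})=\cO(L^{-2a-3}).
\end{equation}

\emph{The initial output is much larger.} Let $\Lambda_k=\Lambda f(W^k,(x^-,\cdot))$. Given everything but $B$, the variable $\Lambda_0$ is centered normal. By the first claim of Theorem~\ref{track} and the definition of $\Gamma$, with probability $1-o(1)$ its variance is within $m^{-1/20}$ of
\[
2\,\E\Big(\sum_i\mu_iy(Z_i)\,\phi(g+L^{-3/2}v^TZ_i)\Big)^2,
\]
where $g\sim N(0,q_{L-1})$ and $v\sim N(0,I_2)$ are independent. Substituting $g=L^{-3/2}t$ bounds this from below by
\[
\Omega(L^{-9/2})\int_{\|v\|\le1}\int_{-2}^2\Big(\sum_i\mu_iy(Z_i)\,\phi(t+v^TZ_i)\Big)^2dt\,dv .
\]
The integral does not depend on $L$. It is positive because, for almost every $v$, the kinks $-v^TZ_i$ are distinct points of $(-2,2)$. So the standard deviation is $\Omega(L^{-9/4})$.

\emph{Conclusion.} Fix $k\le n$. For each $i$, apply Theorem~\ref{track} to the sequence $x_1,\dots,x_k,(x^-,Z_i)$. Since $n\nu\le L^{2a}$, \eqref{flat} gives $\Lambda_k=\Lambda_0+\cO(L^{-3})$ with probability $1-o(1)$. Thus $\Pr(\Lambda_k<0)\ge1/2-o(1)$, uniformly in $k$.

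When $\Lambda_k<0$, some input $(x^-,Z_i)$ is misclassified. So the average test error is at least $Y\min_i\mu_i$, where $Y=\frac1n\sum_k\Pr_{x^-}(\Lambda_k<0)\in[0,1]$. Since $\E Y\ge1/2-o(1)$, we have $\Pr(Y\ge0.1)\ge(\E Y-0.1)/0.9\ge0.4$ for large $L$.
\end{proof}

\section{The Constant \texorpdfstring{$C_0$}{C0}}\label{app:const}
The bound with $\sC^*$ also holds for $C_0=C_{max}/C_{min}$ exactly. It suffices to obtain $\|F\|_\cH=\cO(\sC^*/\sqrt L)$ in Section~\ref{sec:comp}. For a nonempty set $\mathcal J$ of positions, the term $l=\min\mathcal J$ of \eqref{kernel} gives
\[
\Theta\succeq\lambda\prod_{j\in\mathcal J}\Sigma(\rho_j).
\]

First take $\mathcal J=\{\max_il_i\}$. Since also $\Sigma(\bar\rho_j)\ge1/2$, the argument of Section~\ref{sec:comp} applies with $w=\lambda'\sum_iu_{l_i}$, where $\lambda'=\max(\lambda,2^{-l_0})$. The terms of \eqref{nvar} are $\psi(\ip\beta x)$ with $\|\beta\|\le1/(\sqrt NC_{min})$, so the radius in $\sC(\psi,\cdot)$ becomes $(N\lambda')^{-1/2}C_0\sqrt L$. This covers the additive class (term by term, with $N=1$ and $l_0=0$), the second expression in \eqref{nvar}, and the first expression when $N\ge1/\lambda$.

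In the remaining case $N<1/\lambda=\cO(1)$, take $\mathcal J=\{l_1,\dots,l_N\}$. Multinomial coefficients of degree $k$ are at most $N^k$, so \eqref{alpha} gives
\[
\Theta\succeq\lambda\prod_i\Sigma\Big(\frac{1+u_{l_i}}{1+\sigma}\Big)\succeq\Omega\big((Lk)^{-2N}\big)\Big(\frac{\sum_iu_{l_i}}{N\sigma}\Big)^k .
\]
By \eqref{incl}, $\|\ip\beta\cdot^k\|_\cH=\cO((Lk)^N)(C_0\sqrt L)^k$. Summing over monomials and treating the constant term as before gives $\sqrt L\,\|F\|_\cH=\cO\big(L^2\sum_r\sC_N(\psi_r,C_0\sqrt L)\big)$.

\end{document}
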